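# Nearly Tight Deterministic Bounds for Trace-Normalized Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many kernel evaluations a deterministic algorithm needs for hard-margin Multiple Kernel Learning (MKL) with $m$ kernels of trace one on $n$ points. For additive error $\varepsilon\le 1/(100\sqrt n)$ in the margin and even $n\ge10^4$, the answer is
$$\min\{\,mn^2,\; mn/\varepsilon,\; (m+n)/\varepsilon^2\,\}$$
up to a factor polylogarithmic in $n/\varepsilon$. With balanced classes, no evaluations are needed once $\varepsilon\ge1/\sqrt n$. The upper bound improves on the $O(mn\log n/\varepsilon^2)$ evaluations of the geometric algorithm of Moeller et al. It is attained in polynomial time by a cutting-plane method whose iterates move slowly enough to be tracked by small coresets. The lower bound holds for every adaptive deterministic algorithm.

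## 1 Introduction

Multiple kernel learning trains a classifier together with a convex combination of base kernels, usually normalized by their traces [2]. Moeller, Raman, Saha and Venkatasubramanian [1] treat it as a search for the kernel under which two polytopes are farthest apart. Their algorithm, MWUMKL, is deterministic. It runs for $O(\log n/\varepsilon^2)$ iterations and computes two columns of every kernel matrix in each, for a total of $O(mn\log n/\varepsilon^2)$ kernel evaluations.

In this paper, we ask how far this count can be reduced. Under trace normalization, the margin of a balanced data set is at most $1/\sqrt n$. An additive error $\varepsilon$ is therefore informative only when $1/\varepsilon^2>n$, and then the bound above exceeds the $mn^2$ entries of the input. Rescaling helps if all points have similar norms. A trace bound, however, allows each kernel to have its own points of large norm, at every scale.

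We find the optimal count up to logarithmic factors. Throughout, $\tilde O$ hides a fixed power of $\log(n/\varepsilon)$, and hides no dependence on $m$. Section 3 gives the precise definitions.

**Theorem 1.** For any labels and any $0<\varepsilon<1$, a deterministic algorithm finds support vector coefficients and kernel weights with duality gap at most $\varepsilon$, for $m$ kernels of trace one, using
$$mn+\tilde O\!\left(\frac m{\varepsilon^2}+\frac n\varepsilon\min\Big\{m,\frac1\varepsilon\Big\}\right)$$
kernel evaluations. It performs a number of arithmetic operations polynomial in $m$, $n$ and $1/\varepsilon$.

**Theorem 2.** Let $m\ge1$, let $n\ge10^4$ be even, and let $0<\varepsilon\le1/(100\sqrt n)$. Any deterministic algorithm that finds $\varepsilon$-optimal support vector coefficients for $m$ kernels of trace one makes
$$\Omega\big(\min\{mn^2,\ mn/\varepsilon,\ (m+n)/\varepsilon^2\}\big)$$
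kernel evaluations on some input with balanced classes. The same holds for estimating the optimal margin to within $\varepsilon$.

The two theorems match throughout the range of Theorem 2, since no entry needs to be evaluated twice. For $\varepsilon\ge1/n$ there are three regimes:

| Number of kernels | Evaluations, up to logarithms |
|---|---|
| $m\le1/\varepsilon$ | $mn/\varepsilon$ |
| $1/\varepsilon\le m\le n$ | $n/\varepsilon^2$ |
| $m\ge n$ | $m/\varepsilon^2$ |

Thus the bound of [1] can be improved by (a) a factor of $1/\varepsilon$ for few kernels, (b) a factor of $m$ in an intermediate range, where further kernels are essentially free, and (c) a factor of $n$ for many kernels. Up to logarithms, no deterministic algorithm does better.

## 2 Related Work

Lanckriet et al. [2] formulated trace-normalized MKL as a quadratically constrained program. MWUMKL solves it by specializing the method of Arora and Kale [3]. Multiplicative weights have since been developed for symmetric cone programs [4] and second-order cone programs [5], with access to the constraint vectors themselves. For one kernel, Gärtner and Jaggi [6] give tight bounds on coreset size in terms of the diameter of the data relative to the margin. We know of no earlier deterministic bound that improves on $mn^2$ for arbitrary trace-one kernels when $\varepsilon<1/\sqrt n$.

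Grigoriadis and Khachiyan [7] showed that matrix games can be solved in sublinear time with randomization, whereas deterministic algorithms must read a constant fraction of the matrix. Our second adversary follows their approach, with the added need to preserve positive semidefiniteness. Clarkson, Hazan and Woodruff [8] give randomized sublinear algorithms for single-kernel classifiers on points of bounded norm. Tight kernel query bounds are known for ridge regression and $k$-means [9], and deterministic sublinear algorithms are known for approximating positive semidefinite matrices with bounded entries [10].

Our algorithm borrows several ideas. The forward step combines the inscribed ellipsoid method [11], including Khachiyan's argument for volume reduction [12], with the entropy regularization of totally corrective boosting [13]. The backward step uses Maurey's sampling lemma [14] and merge-and-reduce [15]. Carmon et al. [16] use a multiscale data structure to maintain matrix-vector products along a slowly moving sequence. Counting cuts when the domain and the gradients are measured in non-dual norms belongs to a line of questions raised by Guzmán [17], and we claim no priority for our cut count in isolation. What we need is one sequence that has both few cuts and little movement.

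## 3 Background

**Notation.** Bold lower case letters are vectors and bold upper case letters are matrices. The Euclidean norm is $\|\cdot\|$. The labels are $\mathbf y\in\{\pm1\}^n$, with both classes nonempty, and $\mathbf Y=\operatorname{diag}(\mathbf y)$.

**Multiple kernel learning.** The kernel matrices $\mathbf K_1,\dots,\mathbf K_m\succeq0$ have trace one. Write $\mathbf G_i=\mathbf Y\mathbf K_i\mathbf Y=\mathbf A_i^\top\mathbf A_i$. Each $\mathbf A_i$ has Frobenius norm one, and hence operator norm at most one. Define
$$\mathcal A=\{\boldsymbol\alpha\ge0:\boldsymbol\alpha^\top\mathbf 1=1,\ \boldsymbol\alpha^\top\mathbf y=0\},\qquad F(\boldsymbol\alpha)=\max_i\|\mathbf A_i\boldsymbol\alpha\|,\qquad \gamma=\min_{\mathcal A}F.$$
For a probability vector $\boldsymbol\mu$ of kernel weights, the margin is
$$\gamma(\boldsymbol\mu)=\min_{\boldsymbol\alpha\in\mathcal A}\Big(\sum_i\mu_i\|\mathbf A_i\boldsymbol\alpha\|^2\Big)^{1/2}.$$
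This is half the distance between the convex hulls of the two classes under the combined kernel. We have $\gamma(\boldsymbol\mu)\le\gamma\le F(\boldsymbol\alpha)$, and $\gamma=\max_{\boldsymbol\mu}\gamma(\boldsymbol\mu)$ by the minimax theorem. The *duality gap* is $F(\boldsymbol\alpha)-\gamma(\boldsymbol\mu)$. We call $\boldsymbol\alpha$ *$\varepsilon$-optimal* if $F(\boldsymbol\alpha)\le\gamma+\varepsilon$.

**The model.** An algorithm knows the labels and adaptively queries exact entries of the $\mathbf K_i$. Each query is one kernel evaluation. Running time counts operations on real numbers, including square roots and logarithms.

**The meaning of the error.** The iteration count in [1] is derived from a bound on $\|\mathbf A_i\boldsymbol\alpha\|$ under trace normalization, and we read $\varepsilon$ as additive error in this quantity. That paper also speaks of a $(1+\varepsilon)$ factor. Corollary 5.4 shows that a deterministic relative guarantee requires $\Omega(mn^2)$ evaluations in the worst case.

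## 4 Our Algorithm

**Overview.** Set $\eta=\varepsilon/6$ and fix a guess $g\in[0,1]$ for $\gamma$. The *forward* step proposes a point $\boldsymbol\alpha_t\in\mathcal A$. The *backward* step estimates all $m$ norms $\|\mathbf A_i\boldsymbol\alpha_t\|$. If one is too large, that kernel supplies a linear cut, and only such kernels ever have whole columns evaluated.

Two properties make this efficient: (a) only $O(\log n/\eta)$ cuts are needed, and (b) estimating a kernel's norm at *all* the iterates costs $\tilde O(1/\eta^2)$ evaluations in total.

Put $B=2+4\ln n$. A *clock* for a sequence $\boldsymbol\alpha_0,\boldsymbol\alpha_1,\ldots$ in $\mathcal A$ is a sequence $0\le\tau_0\le\tau_1\le\dots<B$ such that
$$\|\boldsymbol\alpha_u-\boldsymbol\alpha_t\|_1^2\le4(\tau_u-\tau_t)\qquad\text{for all }t<u.\tag{4.1}$$
We first show that a clock gives property (b), and then construct iterates that have one.

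### 4.1 The backward step

Fix one matrix $\mathbf G=\mathbf A^\top\mathbf A$ of trace one whose diagonal has been read. The cost of compressing a vector turns out to be proportional to the *square* of its $\ell_1$ norm.

**Lemma 4.1.** Let $0<\delta<1$, $L=\lceil\log_2(32n/\delta)\rceil$ and $H=\{j:G_{jj}>\delta\}$. Given $\mathbf v$ with $b=\|\mathbf v\|_1\le2$, we can compute $\hat{\mathbf v}$ with $\|\mathbf A(\mathbf v-\hat{\mathbf v})\|\le\delta$ in deterministic polynomial time, using $O(L^3b^2/\delta^2)$ queries. The vector $\hat{\mathbf v}$ has $O(L^2b^2/\delta)$ nonzero entries outside $H$.

*Proof.* Assume $b>0$.

*One reduction.* Let $\mathbf x\neq\mathbf 0$ have $\|\mathbf x\|_1=c$ and be supported on indices with $G_{jj}\le D$. Draw $c\operatorname{sign}(x_j)\mathbf e_j$ with probability $|x_j|/c$, and let $\hat{\mathbf x}$ be the average of $r$ independent draws. Then $\hat{\mathbf x}$ is $r$-sparse, its support lies in that of $\mathbf x$, its $\ell_1$ norm is $c$, and
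$$\mathbb E\|\mathbf A(\mathbf x-\hat{\mathbf x})\|^2\le c^2D/r.$$
Once $\mathbf G$ is known on the support of $\mathbf x$, the method of conditional expectations finds an outcome with error at most $c\sqrt{D/r}$.

*Grouping by norm.* Keep the coordinates in $H$ unchanged. Discard every other coordinate with $b^2G_{jj}\le\delta^2/4$, which costs error at most $\delta/2$. Group the remaining nonzero coordinates by $D/2<G_{jj}\le D$, for $D=\delta,\delta/2,\ldots$. A nonempty group has $b^2D>\delta^2/4$, so there are at most $L$ such groups. By the trace bound, group $D$ has at most $2/D$ members.

*Merging.* For group $D$, set
$$r=\lceil4L^2b^2D/\delta^2\rceil\le8L^2b^2D/\delta^2.$$
Split the group into blocks of size $r$, the last possibly smaller, and place them at the leaves of a balanced binary tree. At each internal node, add the vectors of the two children and reduce the sum to $r$ nonzero entries.

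If the group has $\ell_1$ mass $b_D$, each of the at most $L$ levels contributes error at most $b_D\sqrt{D/r}\le b_D\delta/(2Lb)$. The total over all levels and groups is at most $\delta/2$.

The tree has at most $2/(Dr)$ internal nodes, each using at most $4r^2$ queries. This is $O(L^2b^2/\delta^2)$ queries per group. Finally, the sum of $r$ over the groups is a geometric series of size $O(L^2b^2/\delta)$. ∎

**Lemma 4.2.** Suppose that points $\boldsymbol\alpha_t$ arrive one at a time, together with a clock. We can deterministically compute, as they arrive, vectors $\hat{\boldsymbol\alpha}_t$ with $\|\mathbf A(\boldsymbol\alpha_t-\hat{\boldsymbol\alpha}_t)\|\le\eta$, and the exact norms $\|\mathbf A\hat{\boldsymbol\alpha}_t\|$. The total number of queries is $\tilde O(1/\eta^2)$. The union $S$ of the supports of all the $\hat{\boldsymbol\alpha}_t$ has size $\tilde O(1/\eta)$.

*Proof.* Let $J=\lceil\log_2(16B/\eta^2)\rceil$. For $\ell=0,\dots,J$, divide $[0,B)$ into $2^\ell$ equal half-open intervals. Let $t(\ell)\le t$ be the first index whose clock value lies in the same level-$\ell$ interval as $\tau_t$. Then $t(0)=0$, and
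$$\boldsymbol\alpha_t=\boldsymbol\alpha_0+\sum_{\ell=1}^J\big(\boldsymbol\alpha_{t(\ell)}-\boldsymbol\alpha_{t(\ell-1)}\big)+\big(\boldsymbol\alpha_t-\boldsymbol\alpha_{t(J)}\big).$$
By (4.1), the last term has $\ell_1$ norm at most $\eta/2$, and we drop it. We compress each other term the first time it occurs, using Lemma 4.1 with $\delta=\eta/(2J+2)$. The sum of the compressed terms is $\hat{\boldsymbol\alpha}_t$, and its error is at most $\eta$.

The level-$\ell$ difference depends only on the level-$\ell$ interval containing $\tau_t$. So there are at most $2^\ell$ such differences, and by (4.1) each has squared $\ell_1$ norm at most $8B2^{-\ell}$. The squared norms of all vectors ever compressed therefore sum to at most $1+8BJ=\tilde O(1)$.

Summing the bounds of Lemma 4.1 gives $\tilde O(1/\eta^2)$ queries. The set $H$ is the same in every call and has at most $1/\delta$ elements, so $|S|=\tilde O(1/\eta)$. Reading $\mathbf G$ on $S\times S$ as $S$ grows gives the exact norms, at a further cost of $\tilde O(1/\eta^2)$. ∎

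**Producing a cut.** We run Lemma 4.2 for every kernel, obtaining vectors $\hat{\boldsymbol\alpha}_{i,t}$, sets $S_i$ and norms $\nu_i=\|\mathbf A_i\hat{\boldsymbol\alpha}_{i,t}\|$. If every $\nu_i\le g+3\eta$, then $F(\boldsymbol\alpha_t)\le g+4\eta$. Otherwise, choose $i=i_t$ with $\nu_i>g+3\eta$, and compute
$$\mathbf a_t=\mathbf G_i\hat{\boldsymbol\alpha}_{i,t}/\nu_i$$
from the columns of $\mathbf G_i$ indexed by $S_i$. We have $\mathbf a_t=\mathbf A_i^\top\mathbf w$ for the unit vector $\mathbf w=\mathbf A_i\hat{\boldsymbol\alpha}_{i,t}/\nu_i$. Hence
$$\|\mathbf a_t\|\le1,\qquad \mathbf a_t^\top\boldsymbol\alpha_t>g+2\eta,\qquad \mathbf a_t^\top\boldsymbol\alpha\le\|\mathbf A_{i_t}\boldsymbol\alpha\|\ \text{ for all }\boldsymbol\alpha.\tag{4.2}$$

### 4.2 The forward step

Step $t$ is taken only when we hold a *witness*: a point $\boldsymbol\alpha^\circ\in\mathcal A$ with $\mathbf a_s^\top\boldsymbol\alpha^\circ\le g$ for all $s<t$.

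Call a pair $(\boldsymbol\alpha,\mathbf E)$, with $\boldsymbol\alpha\in\mathcal A$ and $\mathbf E\succ0$, *feasible at step $t$* if
$$\mathbf a_s^\top\boldsymbol\alpha+\eta\sqrt{\mathbf a_s^\top\mathbf E\mathbf a_s}\le g+2\eta\qquad\text{for all }s<t.\tag{4.3}$$
Geometrically, the ellipsoid with center $\boldsymbol\alpha$ and shape $\eta^2\mathbf E$ lies inside all the relaxed cuts. Only its center must lie in $\mathcal A$.

Let $h(\boldsymbol\alpha)=\sum_j\alpha_j\ln(n\alpha_j)\in[0,\ln n]$, and define
$$\Psi(\boldsymbol\alpha,\mathbf E)=1+4h(\boldsymbol\alpha)+\eta\Big(\sum_j\frac{E_{jj}}{1+\alpha_j/\eta}-\ln\det\mathbf E-n\Big).$$
The diagonal term lets the ellipsoid grow only along coordinates that carry weight. The forward step finds a feasible pair $(\boldsymbol\alpha_t,\mathbf E_t)$ whose value $\tau_t=\Psi(\boldsymbol\alpha_t,\mathbf E_t)$ is within $\eta/100$ of the infimum.

**Lemma 4.3.** The values $\tau_t$ form a clock, and $\tau_{t+1}-\tau_t\ge\eta/5$. In particular, there are at most $1+5B/\eta$ forward steps.

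*Proof.* *Range.* Hadamard's inequality gives $\det\mathbf E\le\prod_jE_{jj}$. Since $x/c-\ln x-1\ge-\ln c$ for $x,c>0$,
$$\Psi\ge1-\eta\sum_j\ln(1+\alpha_j/\eta)\ge0.$$
The pair $(\boldsymbol\alpha^\circ,\mathbf I)$ is feasible by (4.2), and has value at most $1+4\ln n$. Thus $0\le\tau_t<B$.

*Two midpoints.* Fix $t<u$. Write $(\boldsymbol\alpha,\mathbf E)$ and $(\boldsymbol\alpha',\mathbf E')$ for the pairs at steps $t$ and $u$. Both are feasible at step $t$. Put
$$\Delta=\tau_u-\tau_t,\qquad\bar{\boldsymbol\alpha}=\tfrac12(\boldsymbol\alpha+\boldsymbol\alpha'),\qquad\mathbf d=\tfrac12(\boldsymbol\alpha-\boldsymbol\alpha').$$
Diagonalize simultaneously, so that $\mathbf E=\mathbf R\mathbf R^\top$ and $\mathbf E'=\mathbf R\mathbf D^2\mathbf R^\top$ with $\mathbf D$ positive and diagonal. Define
$$\mathbf P=\mathbf R\mathbf D\mathbf R^\top,\qquad\mathbf Q=\tfrac14\mathbf R(\mathbf I+\mathbf D)^2\mathbf R^\top.$$
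For a vector $\mathbf a$, let $p=\sqrt{\mathbf a^\top\mathbf E\mathbf a}$ and $p'=\sqrt{\mathbf a^\top\mathbf E'\mathbf a}$. The Cauchy–Schwarz and triangle inequalities give
$$\mathbf a^\top\mathbf P\mathbf a\le pp',\qquad\sqrt{\mathbf a^\top\mathbf Q\mathbf a}\le(p+p')/2.\tag{4.4}$$

*The geometric midpoint.* We claim that $(\bar{\boldsymbol\alpha},\mathbf P+\mathbf d\mathbf d^\top/\eta^2)$ is feasible at step $t$. For a cut $\mathbf a=\mathbf a_s$ with $s<t$, let $z=g+2\eta-\mathbf a^\top\bar{\boldsymbol\alpha}\ge0$. By (4.3), $\eta p\le z-\mathbf a^\top\mathbf d$ and $\eta p'\le z+\mathbf a^\top\mathbf d$. Multiplying these and using (4.4) gives $\eta^2\mathbf a^\top\mathbf P\mathbf a+(\mathbf a^\top\mathbf d)^2\le z^2$, as required.

Let $\chi=\sum_jd_j^2/\bar\alpha_j$, omitting indices with $\bar\alpha_j=0$, where $d_j=0$. By Cauchy–Schwarz, $\chi\ge\|\mathbf d\|_1^2$. We compare each part of $\Psi$ at the new pair with its average over the two old pairs.

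- Since $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ on $[-1,1]$, the term $4h$ decreases by at least $2\chi$.
- By (4.4) and two uses of the AM–GM inequality,
$$\frac{P_{jj}}{1+\bar\alpha_j/\eta}\le\frac12\Big(\frac{E_{jj}}{1+\alpha_j/\eta}+\frac{E'_{jj}}{1+\alpha'_j/\eta}\Big).$$
The diagonal of $\mathbf d\mathbf d^\top/\eta^2$ adds $\sum_jd_j^2/(\eta+\bar\alpha_j)\le\chi$ to $\Psi$.
- The value $\ln\det\mathbf P$ is the average of $\ln\det\mathbf E$ and $\ln\det\mathbf E'$. The rank-one term increases it by $\ln(1+\mathbf d^\top\mathbf P^{-1}\mathbf d/\eta^2)$.

Every pair feasible at step $t$ has value at least $\tau_t-\eta/100$. Therefore
$$\frac\Delta2+\frac\eta{100}\ge\|\mathbf d\|_1^2+\eta\ln\Big(1+\frac{\mathbf d^\top\mathbf P^{-1}\mathbf d}{\eta^2}\Big).\tag{4.5}$$

*The arithmetic midpoint.* The pair $(\bar{\boldsymbol\alpha},\mathbf Q)$ is also feasible at step $t$, by (4.4). Its entropy and diagonal terms are at most their averages, by (4.4) and the convexity of $h$ and of $(x,c)\mapsto x^2/c$. Comparing determinants gives
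$$\frac\Delta2+\frac\eta{100}\ge\eta\sum_j\ln\frac{(1+D_{jj})^2}{4D_{jj}},\tag{4.6}$$
where every summand is nonnegative.

*Progress.* Take $u=t+1$ and $\mathbf a=\mathbf a_t$. By (4.2) and (4.3), $\mathbf a^\top\mathbf d>\eta p'/2$. If $p'\ge p/2$, then
$$\frac{\mathbf d^\top\mathbf P^{-1}\mathbf d}{\eta^2}\ge\frac{(\mathbf a^\top\mathbf d)^2}{\eta^2\,\mathbf a^\top\mathbf P\mathbf a}\ge\frac{p'}{4p}\ge\frac18,$$
and we use (4.5). If $p'<p/2$, then some $D_{jj}<1/2$, and we use (4.6). In both cases $\Delta/2+\eta/100\ge\eta\ln(9/8)$, so $\Delta\ge\eta/5$.

*Movement.* For any $u>t$ we now know that $\Delta\ge\eta/5$. Then (4.5) gives $\|\mathbf d\|_1^2\le\Delta$, which is (4.1). ∎

**Computing the step.** Substitute $\mathbf E=\mathbf M^2$ with $\mathbf M\succ0$. Then $E_{jj}=\|\mathbf M\mathbf e_j\|^2$ and $\sqrt{\mathbf a^\top\mathbf E\mathbf a}=\|\mathbf M\mathbf a\|$, so the problem is convex in $(\boldsymbol\alpha,\mathbf M)$.

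Every pair with $\boldsymbol\alpha\in\mathcal A$, $\|\boldsymbol\alpha-\boldsymbol\alpha^\circ\|\le\eta/2$ and $\|\mathbf M-\mathbf I\|_{\rm op}\le1/2$ is feasible and has polynomially bounded value. These pairs contain a ball of inverse polynomial radius in the affine hull of the domain. By Hadamard's inequality, the corresponding sublevel set has polynomial radius. The ellipsoid method therefore reaches accuracy $\eta/100$ in polynomial time, with no kernel evaluations.

### 4.3 Extracting the kernel weights

After each cut, we solve the matrix game defined by the cuts so far to accuracy $\eta$, which takes deterministic polynomial time. This gives $\boldsymbol\alpha^\circ\in\mathcal A$ and a probability vector $\boldsymbol\beta$ with
$$\max_s\mathbf a_s^\top\boldsymbol\alpha^\circ\le\min_{\boldsymbol\alpha\in\mathcal A}\sum_s\beta_s\mathbf a_s^\top\boldsymbol\alpha+\eta.$$
If the left side is at most $g$, then $\boldsymbol\alpha^\circ$ is a witness for the next step. Otherwise, set $\mu_i=\sum_{s:\,i_s=i}\beta_s$. By (4.2), every $\boldsymbol\alpha\in\mathcal A$ satisfies
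$$\Big(\sum_i\mu_i\|\mathbf A_i\boldsymbol\alpha\|^2\Big)^{1/2}\ge\sum_i\mu_i\|\mathbf A_i\boldsymbol\alpha\|\ge\sum_s\beta_s\mathbf a_s^\top\boldsymbol\alpha>g-\eta.$$
Hence $\gamma(\boldsymbol\mu)\ge g-\eta$.

### 4.4 Putting it all together

> **Algorithm 1: Test$(g)$.** Start with any $\boldsymbol\alpha^\circ\in\mathcal A$. For $t=0,1,\ldots$:
>
> 1. *Forward:* compute $\boldsymbol\alpha_t$ and $\tau_t$ by minimizing $\Psi$.
> 2. *Backward:* compute $\nu_1,\dots,\nu_m$. If all are at most $g+3\eta$, return $\boldsymbol\alpha_t$.
> 3. Compute a cut $\mathbf a_t$ and solve the game of Section 4.3.
> 4. If the resulting $\boldsymbol\alpha^\circ$ is not a witness, return $\boldsymbol\mu$.

*Proof of Theorem 1.* Read the diagonals and perform a binary search on $g$. We maintain an interval $[g_-,g_+]$ and vectors with
$$\gamma(\boldsymbol\mu)\ge g_--\eta,\qquad F(\boldsymbol\alpha)\le g_++4\eta.$$
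The interval $[0,1]$ and arbitrary vectors satisfy these conditions initially. Running Algorithm 1 at the midpoint halves the interval. When its length is at most $\eta$, the duality gap is at most $6\eta=\varepsilon$, and $g_-$ is within $\varepsilon$ of $\gamma$.

The diagonals cost $mn$ queries. In each of the $O(\log(1/\eta))$ runs, Lemma 4.2 uses $\tilde O(m/\varepsilon^2)$ queries. By Lemma 4.3, at most $\min\{m,1+5B/\eta\}$ kernels supply cuts. All cuts from kernel $i$ together need only the columns in $S_i$, which cost $\tilde O(n/\varepsilon)$ queries. Adding these terms gives the bound, and every step takes polynomial time. ∎

## 5 Lower Bounds

We use two constructions, one for each main term of Theorem 1. In both, $n$ is even and $1/n\le\varepsilon\le1/(100\sqrt n)$, which forces $n\ge10^4$ and $\varepsilon\le10^{-4}$. Put $N=n/2$ and $\sigma=40\varepsilon$, so that $n\sigma^2\le0.16$.

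**Reduction to one polytope.** We specify vectors $\mathbf z_{ij}$, for $i\le m$ and $j\le N$, whose norms are fixed in advance and satisfy $\sum_j\|\mathbf z_{ij}\|^2\le1/2$. Index $j$ gives a positive point with feature vector $\mathbf z_{ij}+c_i\mathbf o$ in kernel $i$, and a negative point with feature vector $-\mathbf z_{ij}+c_i\mathbf o$. Here $\mathbf o$ is a new orthogonal unit vector, and $c_i$ is chosen to make the trace one.

The constraint $\boldsymbol\alpha^\top\mathbf y=0$ cancels $\mathbf o$. If $p_j$ is the total weight of the two points with index $j$, the objective becomes
$$F(\mathbf p)=\max_i\Big\|\sum_jp_j\mathbf z_{ij}\Big\|$$
over all probability vectors $\mathbf p$. A kernel evaluation reveals one inner product $\langle\mathbf z_{ij},\mathbf z_{il}\rangle$.

### 5.1 The cost of each point

We hide one useful support vector. To rule out a candidate, an algorithm must compare it with many points in many kernels.

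**Lemma 5.1.** Either task in Theorem 2 requires $\Omega\big((n/\varepsilon)\min\{m,1/\varepsilon\}\big)$ queries.

*Proof.* *The base instance.* Let $k=\lfloor1/(4\sigma)\rfloor\le N/80$, $m'=\min\{m,k\}$ and $M=m'/50$. In kernels $i>m'$, all vectors are zero. For $i\le m'$, take orthonormal vectors $\mathbf u,\mathbf e_a,\mathbf f_j$, and use

- $k$ *anchors* $\sigma\sqrt k\,\mathbf e_a$;
- $m'$ *helpers*, where helper $l$ is $\sigma(1-M)\mathbf u$ in kernel $l$ and $\sigma\mathbf u$ in the other kernels;
- one *plain* point $\sigma\mathbf u$;
- *candidates* $\sigma(\mathbf u+\mathbf f_j)$ at the remaining indices, of which there are at least $N/2$.

The squared norms sum to at most $\sigma^2(k^2+M^2+2N)<1/2$.

Let $\mathbf w=k^{-1/2}\sum_a\mathbf e_a$. For every index $j$,
$$\frac1{m'}\sum_{i\le m'}\langle\mathbf u+\mathbf w,\mathbf z_{ij}\rangle\ge0.98\,\sigma.\tag{5.1}$$
So the base instance has $\gamma\ge0.98\sigma/\sqrt2>0.675\sigma$.

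*Hiding a point.* Suppose that the algorithm makes at most $NkM/32$ queries on this instance and outputs $\mathbf p$. For the estimation task, take $\mathbf p$ to be uniform. At most $N/8$ candidates take part in more than $kM/4$ queries with anchors, and at most $50$ have weight above $1/50$. Choose a candidate $j^*$ of neither kind.

Call a kernel $i\le m'$ *covered* if $j^*$ was compared with more than $k/2$ anchors in it. At most $M/2$ kernels are covered. In each uncovered kernel $i\le m'$, let $U_i$ be the set of anchors not compared with $j^*$, and replace $\mathbf f_{j^*}$ by
$$\mathbf f=-|U_i|^{-1/2}\sum_{a\in U_i}\mathbf e_a.$$
Then $-1\le\langle\mathbf f,\mathbf w\rangle\le-1/\sqrt2$. No norm and no queried inner product has changed, so the algorithm gives the same output.

*The output is poor.* In the new instance, (5.1) holds for $j\ne j^*$, and its left side is nonnegative for $j^*$. Hence $F(\mathbf p)\ge0.98^2\sigma/\sqrt2>0.675\sigma$.

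*The optimum is small.* Spread weight $1/2$ evenly over the anchors, and put weight $1/4$ on $j^*$. Give weight $1/(2M)$ to the helper of each covered kernel, which uses at most $1/4$ in total. Put the remaining weight on the plain point.

In a covered kernel the $\mathbf u$ component cancels, and the squared norm is $\sigma^2(1/4+1/16)$. In an uncovered kernel it is
$$\sigma^2\big\|\tfrac12\mathbf u+\tfrac12\mathbf w+\tfrac14\mathbf f\big\|^2\le\sigma^2\Big(\frac9{16}-\frac1{4\sqrt2}\Big).$$
Both are below $(0.625\sigma)^2$. The new optimum is thus more than $0.05\sigma=2\varepsilon$ below both $F(\mathbf p)$ and the base optimum. The algorithm fails at either task, so more than $NkM/32$ queries are needed. ∎

### 5.2 The cost of each kernel

The second construction rests on a completion lemma. A small number of positive inner products cannot force the centroid away from the origin.

**Lemma 5.2.** Let $0<\theta\le1/2$ and $b\ge200/\theta$. For any graph on $b$ vertices with at most $b/(1000\theta)$ edges, there is a matrix $\mathbf C\succeq0$ with unit diagonal such that $C_{jl}=\theta$ on every edge and $\mathbf 1^\top\mathbf C\mathbf 1\le\theta b^2/49$.

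*Proof.* Let $U$ be the set of vertices of degree above $1/(8\theta)$, so that $|U|\le0.016\,b$. With $\mathbf u$ and the $\mathbf e_j$ orthonormal, define
$$\mathbf v_j=\sqrt\theta\,\mathbf u+\sqrt{1-\theta}\,\mathbf e_j\quad(j\in U),\qquad\mathbf v_j=\frac\theta{\sqrt{1-\theta}}\sum_{l\in U,\ l\sim j}\mathbf e_l\quad(j\notin U).$$
Every edge with an endpoint in $U$ has inner product $\theta$. For $j,l\notin U$, including $j=l$, we have $0\le\langle\mathbf v_j,\mathbf v_l\rangle\le\theta/4$.

Define $\mathbf W$ on the vertices outside $U$ by $W_{jj}=1-\|\mathbf v_j\|^2$ and, on edges, $W_{jl}=\theta-\langle\mathbf v_j,\mathbf v_l\rangle$. All other entries are zero. In each nonzero row, the diagonal entry is at least $7/8$ and the other entries are nonnegative with sum at most $1/8$. Hence $\mathbf W\succeq0$.

Let $\mathbf C$ be the sum of $\mathbf W$ and the Gram matrix of the $\mathbf v_j$. It has the required entries. Using $\deg(l)\le b$,
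$$\begin{aligned}\mathbf 1^\top\mathbf C\mathbf 1&\le\theta|U|^2+\sum_{l\in U}\big(2+4\theta^2\deg(l)^2\big)+\tfrac98(b-|U|)\\&\le0.016^2\,\theta b^2+0.008\,\theta b^2+2b\;\le\;\theta b^2/49.\qquad∎\end{aligned}$$

**Lemma 5.3.** Either task in Theorem 2 requires $\Omega(m/\varepsilon^2)$ queries, even if every diagonal entry is $1/n$.

*Proof.* Set $\theta=n\sigma^2$ and $q=\lfloor n/(5000\theta)\rfloor=\Omega(1/\varepsilon^2)$. Split the $N$ indices into two nearly equal blocks. Each has size at least $n/5\ge200/\theta$. In every kernel the two blocks are orthogonal, and all squared norms are $1/n$.

On each block, the adversary initially answers according to the *base* matrix
$$\tfrac1n\big((1-\theta)\mathbf I+\theta\mathbf 1\mathbf 1^\top\big).$$
After answering the $q$th query to a kernel, it commits that kernel. On each block it uses $\mathbf C/n$, where $\mathbf C$ comes from Lemma 5.2 applied to the pairs queried so far. We call this the *small* completion. Under it, the centroid of the block has norm at most $\sigma/7$.

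If the algorithm stops after fewer than $mq$ queries, some kernel is uncommitted. The output $\mathbf p$ has weight at least $1/2$ on one of the blocks. Complete each uncommitted kernel with the base matrix on that block and the small completion on the other. Then $F(\mathbf p)\ge\sigma/2$, while the centroid of the other block shows that $\gamma\le\sigma/7$. So $\mathbf p$ is not $\varepsilon$-optimal.

Using the base matrix on both blocks is also consistent with all answers, and gives $\gamma\ge\sigma/2$. Since $\sigma/2-\sigma/7>2\varepsilon$, estimation fails too. ∎

*Proof of Theorem 2.* For $\varepsilon\ge1/n$, Lemma 5.1 gives $\Omega(mn/\varepsilon)$ when $m\le1/\varepsilon$. When $m>1/\varepsilon$, Lemmas 5.1 and 5.3 together give $\Omega((m+n)/\varepsilon^2)$. For $\varepsilon<1/n$, the algorithm also achieves error $1/n$, and Lemma 5.3 gives $\Omega(mn^2)$. ∎

The second construction also covers two other ways of measuring the error.

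**Corollary 5.4.** Let $n\ge10^4$ be even. In the worst case, a deterministic algorithm needs

(a) $\Omega(mn/\varepsilon^2)$ queries to find an $\varepsilon$-optimal $\boldsymbol\alpha$ when the kernels are normalized to have *unit diagonal* and $1/\sqrt n\le\varepsilon\le1/100$;

(b) $\Omega(mn^2)$ queries to find $\boldsymbol\alpha$ with $F(\boldsymbol\alpha)\le3\gamma$.

*Proof.* For (a), apply Lemma 5.3 with error $\varepsilon/\sqrt n$ and multiply the kernels by $n$. For (b), run its adversary with $\varepsilon=1/n$, and note that $\sigma/2>3\sigma/7$. ∎

## 6 Conclusions and Future Work

We have determined, up to logarithms, the number of kernel evaluations needed for deterministic hard-margin MKL with trace-one kernels and additive error $\varepsilon\le1/(100\sqrt n)$. Under this normalization, the product $mn/\varepsilon^2$ can be replaced by the smaller of $mn/\varepsilon$ and $(m+n)/\varepsilon^2$. Under unit-diagonal normalization, the product is unavoidable for deterministic algorithms in the range of Corollary 5.4.

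Our improvement concerns kernel evaluations only. The forward step solves a convex program with an $n\times n$ matrix variable, the logarithmic factors are large, and the output $\boldsymbol\alpha$ may be dense. We make no claim to beat MWUMKL in running time or memory. A natural next step is to find a forward step that satisfies Lemma 4.3 and is as cheap as a multiplicative update.
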